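# Limits of Score-Based Causal Discovery of Latent Hierarchical Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based discovery of latent causal structure needs the degrees of freedom of each candidate, and it needs inequivalent candidates to be distinguishable. For latent hierarchical structures, Ng et al. (2024) gave an upper bound on the degrees of freedom, conjectured that it is exact, and stated that the optimal structure is Markov equivalent to the truth up to three graph operators. We show that both claims fail, and we measure by how much.

On trees of atomic covers we compute the error of the bound exactly. With $m$ measured variables, its worst-case ratio to the true value is $\Theta(m)$. As a consequence, exact search penalized by this bound can miss all but an $O(1/m)$ fraction of the true edges in the large sample limit. When colliders are allowed, every sparse factor analysis model embeds in the class, so any exact formula must also compute the rank function of generic low-rank matrix completion. Finally, $2^{\Omega(m^2)}$ inequivalent structures in the class can generate exactly the same distributions, so no change of score restores identifiability.

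## 1 Introduction

Many scientific questions concern causal relations among quantities that are seen only through noisy measurements. In linear Gaussian models, these relations leave traces in the ranks of submatrices of the measured covariance. Silva et al. (2006) used such traces when every latent variable has measured children of its own. Huang et al. (2022) and Dong et al. (2024a) extended the approach to hierarchies built from groups of latent variables, called atomic covers, which may have no measured children.

Those methods assemble a graph from a sequence of tests. Ng et al. (2024) proposed a score-based alternative, SALAD, and showed that a fitting structure of least dimension has the same equality constraints as the true one. Applying this principle to hierarchies takes two further steps. The first is to compute the dimension. Their Algorithm 2 counts parameters and subtracts rotations, and they conjecture, on the basis of simulations over 10,000 examples, that the result is exact. The second is to pass from equal constraints to equivalent graphs, which is their Theorem 3.

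Parameter counts are known to overstate the dimension of latent variable models (Geiger et al., 1996). Zhang and Kočka (2004) reduced the dimension of discrete latent trees to that of stars, and Drton et al. (2023) bounded the dimension of sparse factor analysis models. For atomic covers, Dong et al. (2024b) described indeterminacies of scale, sign and rotation. The later greedy method of Dong et al. (2026) avoids computing dimensions, and it requires $2k$ measured children for each group of $k$ latent variables. To our knowledge, the conjecture has remained open.

**Contributions.** We examine both steps under the structural assumption of Ng et al. (2024).

- We disprove the conjecture. On trees of covers we determine exactly when it holds (Theorem 1), and we show that the worst overcount is a factor $\Theta(m)$ (Theorem 2).
- We show that the overcount makes exact search inconsistent. This already happens with 12 measured variables. On larger examples the search returns fewer than $m^2$ edges when the truth has more than $m^3/512$ (Theorem 3).
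- We embed arbitrary sparse factor models in the class, preserving distributional equivalence and shifting the dimension by an explicit amount (Theorem 4).
- We refute the identifiability statement itself, whatever score is used (Corollary 2, Theorem 5 and Proposition 1).

**Notations.** We write $|\mathcal G|$ for the number of edges of $\mathcal G$, $\operatorname{col}$ for column space, and $x_+=\max(x,0)$. The dimension of a set is its dimension as a semialgebraic set. A property is *generic* if it holds outside a subset of lower dimension.

## 2 Latent Hierarchical Structures

Section 2.1 recalls the setting and the two claims under study. Section 2.2 introduces the subclasses used in our constructions.

### 2.1 Preliminaries and Problem Setting

A DAG $\mathcal G$ has $n$ latent variables $L$ and $m$ measured variables $X$, with
$$L=CL+E_L,\qquad X=BL+E_X .$$
The noise terms are independent Gaussians with positive variances, and $B,C$ are supported on the edges of $\mathcal G$. Let $\mathcal M(\mathcal G)$ be the set of resulting covariance matrices of $X$, and let $\dim(\mathcal G)$ be its dimension. Two structures are *algebraically equivalent* if these sets satisfy the same polynomial equations. Markov equivalence is always taken up to relabeling of the latent variables.

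A set $\mathbf C$ is a *pure-child set* of a latent set $\mathbf L$ if it is disjoint from $\mathbf L$, consists of children of $\mathbf L$, has parent set exactly $\mathbf L$, and has no descendant in $\mathbf L$.

**Definition 1 (Atomic cover; Ng et al., 2024).** A set $\mathbf L$ of $k$ latent variables is an *atomic cover* if:

1. it has a pure-child set $\mathbf C$ with $|\mathbf C|\ge k+1$;
2. its members all have the same parents, and it d-separates $\mathbf C$ from some set of at least $k+1$ common neighbors of its members;
3. it cannot be partitioned into smaller atomic covers.

**Assumption 1 (Assumption 3 of Ng et al., 2024).** Each latent variable lies in an atomic cover, and the graph has no triangle. If two covers $\mathbf L_1,\mathbf L_2$ have colliders, then $|\mathbf V|+|\mathbf T|\ge|\mathbf L_1|+|\mathbf L_2|$. Here $\mathbf V$ is the set of their colliders and $\mathbf T$ is a minimal set d-separating them.

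Three operators are meant to remove the remaining ambiguity.

- $\mathcal O_{\rm skeleton}$ joins every member of a cover to each pure child of that cover that is not a pure child of a smaller cover inside it.
- $\mathcal O_{\min}$ merges a cover into a cover of the same size of which it is a pure child, provided that its pure children, or its siblings, form a single cover.
- $\mathcal O_{\rm atomic}$ makes each cover a clique.

We call $\mathcal G$ *admissible* if it satisfies Assumption 1 and is unchanged by $\mathcal O_{\rm skeleton}$ and by $\mathcal O_{\min}$.

Group the latent variables into maximal classes $J$ with identical parents and children. Algorithm 2 of Ng et al. (2024) returns
$$d(\mathcal G)=|\mathcal G|+m-\sum_J\binom{|J|}{2}.$$
For admissible structures, the two claims read as follows.

- **Dimension conjecture** (their Section 5.1): $d(\mathcal G)=\dim(\mathcal G)$.
- **Identifiability claim** (their Theorem 3): let $\Sigma\in\mathcal M(\mathcal G^*)$ be generalized faithful to $\mathcal G^*$, and let $\hat{\mathcal G}$ have least dimension among the admissible structures generating $\Sigma$. Then $\mathcal O_{\rm atomic}(\hat{\mathcal G})$ and $\mathcal O_{\rm atomic}(\mathcal G^*)$ are Markov equivalent.

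Generalized faithfulness forbids equality constraints that the graph does not impose. It excludes a null set of parameters and depends on the graph only through its algebraic equivalence class. We call two structures *inequivalent* if their images under $\mathcal O_{\rm atomic}$ are not Markov equivalent.

### 2.2 Block Structures and Cover Trees

In a *block structure*, the latent variables are partitioned into atomic covers, called blocks, and each measured variable is a block of size one. Between two blocks there are either no edges or all edges in one direction. The exact search of Ng et al. (2024, Algorithm 3) enumerates the block structures satisfying Assumption 1. We write $k_v$ for the size of block $v$.

**Definition 2 (Cover tree).** Take a rooted tree whose leaves are the measured variables. Replace each internal node $v$ by $k_v$ mutually nonadjacent latent variables, and each tree edge by all edges from the parent block to the child block. The result is a *cover tree* if the neighboring blocks of every internal node $v$ can be divided into two groups, each of total size at least $k_v+1$.

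Cover trees are block structures satisfying Assumption 1 (Appendix B.1).

## 3 Degrees of Freedom of Cover Trees

We first compute the error of $d(\mathcal G)$ and then determine how large it can be.

### 3.1 The Exact Error

For distinct neighbors $u,u'$ of a latent block $v$, define
$$t_v(u,u')=\Big(k_v-\sum_{w\sim v,\ w\ne u,u'}k_w\Big)_+ .$$
This counts the directions in $v$ that are invisible to all neighbors other than $u$ and $u'$. Noise in those directions can be traded with noise in the adjacent blocks, which costs one symmetric matrix of parameters.

**Theorem 1 (Degrees of freedom).** *Every cover tree satisfies*
$$\dim(\mathcal G)=d(\mathcal G)-\sum_{v\ \mathrm{latent}}\ \sum_{\{u,u'\}}\binom{t_v(u,u')+1}{2},$$
*where the inner sum runs over unordered pairs of neighbors of $v$. In particular, $d(\mathcal G)=\dim(\mathcal G)$ if and only if every latent block $v$ retains at least $k_v$ neighboring variables after any two of its neighboring blocks are removed.*

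The proof is in Appendix B.2. It cuts the tree into stars, following the strategy of Zhang and Kočka (2004). The computation for a star concerns quadrics through generic subspaces, and it can also be derived from Carlini et al. (2012, Theorem 4.3). We give a short direct argument.

**Example 1.** Let $\mathcal B$ be the chain $P\to M\to Q$ of latent blocks of sizes $3,2,3$. The blocks $P$ and $Q$ have six measured children each, and $M$ has none. This is an admissible cover tree with $m=12$. We have
$$d(\mathcal B)=48+12-7=53 .$$
The only nonzero correction comes from $t_M(P,Q)=2$, so $\dim(\mathcal B)=50$. The dimension conjecture is therefore false.

### 3.2 Size of the Overcount

Example 1 might suggest a small error caused by a block without measured children. The next family has measured children at every block, yet the error accounts for almost all of $d(\mathcal G)$.

For $k\ge2$, let $\mathcal C_k$ be a directed chain of $k$ latent blocks, each of size $k$. The two end blocks have $3k$ measured children each, and every other block has two. Thus $m=8k-4$.

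**Theorem 2 (Tight overcount).** *The structure $\mathcal C_k$ is an admissible cover tree with $k^2$ latent variables and more than $m^3/512$ edges. It satisfies*
$$d(\mathcal C_k)=\tfrac12\left(k^3+15k^2+8k-8\right),\qquad \dim(\mathcal C_k)=10k^2-2,$$
*so $d(\mathcal C_k)/\dim(\mathcal C_k)>m/160$.*

*These orders of growth are the largest possible. Every block structure has $n\le m^2$ and $|\mathcal G|\le3m^3$, and every cover tree has $d(\mathcal G)\le(2m+1)\dim(\mathcal G)$.*

The proof is in Appendix B.3. For large $k$, the conjectured dimension exceeds even the number of entries of the covariance matrix. The family also violates the bound $n\le3m$ suggested by Ng et al. (2024, Section 5.2), once $k\ge24$.

## 4 Inconsistency of Exact Score-Based Search

An incorrect dimension would be harmless if it still ranked the candidates correctly. We show that it does not.

Given $T$ samples with positive definite empirical covariance $S$, let
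$$\mathcal L(\Sigma)=\tfrac T2\left(\operatorname{tr}(S\Sigma^{-1})+\log\det\Sigma\right),\qquad \operatorname{score}_\lambda(\mathcal G)=\inf_{\Sigma\in\mathcal M(\mathcal G)}\mathcal L(\Sigma)+\lambda\, d(\mathcal G).$$
The exact search of SALAD minimizes this score with $\lambda=\frac12\log T$.

We need two competitors. Let $\mathcal B'$ be obtained from $\mathcal B$ by deleting $M$ and joining $P$ directly to $Q$. Let $\mathcal F_k$ be the ordinary factor model in which one block of $4k-4$ latent variables points to all $8k-4$ measured variables. Both are admissible cover trees.

**Theorem 3 (Inconsistency).**

*(a) For every data set and every $\lambda>0$, we have $\operatorname{score}_\lambda(\mathcal B')<\operatorname{score}_\lambda(\mathcal B)$, although $\dim(\mathcal B')>\dim(\mathcal B)$. The same holds for every choice of latent root in $\mathcal B$.*

*(b) Let the data come from any distribution in $\mathcal M(\mathcal C_k)$, and let $\lambda=\lambda_T\to\infty$. Minimize the score over any set of block structures containing $\mathcal F_k$. With probability tending to one as $T\to\infty$, every minimizer has fewer than $m^2$ edges. Under any matching of latent variables, it then contains less than a fraction $512/m$ of the true edges.*

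The proof is in Appendix B.4. Part (b) covers every parameter value and every diverging penalty weight, so neither faithfulness nor tuning removes the failure.

## 5 Structures Beyond Trees

On cover trees, Theorem 1 supplies the correct penalty. We now consider what a correction would require on the whole admissible class, and whether it would be enough.

### 5.1 Degrees of Freedom

For an arbitrary pattern $F\subseteq[p]\times[\ell]$, put
$$\Gamma(F)=\{\Lambda\Lambda^\top:\ \Lambda\in\mathbb R^{p\times\ell},\ \operatorname{supp}(\Lambda)\subseteq F\}.$$
Let $r(F)$ be the generic rank of such a $\Lambda$, which is the size of a maximum matching in $F$. Adding one private column for each row turns $\Gamma(F)$ into a sparse factor analysis model, with zero noise variances allowed.

We build a structure $\mathcal G_F$ with latent variables $\mathbf L=\{L_1,\dots,L_\ell\}$, $R$ and $A$. Its only edge between latent variables is $R\to A$. Its measured variables are as follows.

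| Measured variables | Number | Parents |
|---|---|---|
| $\mathbf Y$ | $2\ell+2$ | all of $\mathbf L$ |
| $\mathbf U$ | $\ell+1$ | $A$ and all of $\mathbf L$ |
| $Z_1,\dots,Z_p$ | $p$ | for $Z_i$: $A$ and each $L_j$ with $(i,j)\in F$ |
| indicators of $R$ | 3 | $R$ |
| indicators of $A$ | 3 | $A$ |

**Theorem 4 (Embedding of sparse factor models).** *For every $F$, the structure $\mathcal G_F$ is admissible, and*
$$\dim(\mathcal G_F)=\dim\Gamma(F)+|\mathcal G_F|+m-|F|-\binom{\ell-r(F)}2 .$$
*For $F,F'\subseteq[p]\times[\ell]$, we have $\mathcal M(\mathcal G_F)=\mathcal M(\mathcal G_{F'})$ if and only if $\Gamma(F)=\Gamma(F')$.*

An exact replacement for $d$ must therefore solve the dimension problem of Drton et al. (2023) for every sparsity pattern.

It must also solve generic matrix completion. For $E\subseteq[a]\times[b]$, let $\mu_s(E)$ be the dimension of the projection of the $a\times b$ matrices of rank at most $s$ onto the entries in $E$. This is the rank function of the completion matroid (Király et al., 2015).

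**Corollary 1.** *From $E$ and $s\le\min(a,b)$, one can construct in polynomial time an admissible $\mathcal G$ and an integer $c$ such that $\dim(\mathcal G)=c+\mu_s(E)$.*

Both proofs are in Appendix B.5. These reductions are not hardness results for randomized algorithms, which can evaluate a Jacobian at a random point. They show what a graphical counting rule would have to accomplish.

### 5.2 Identifiability

Even exact dimensions do not rescue the identifiability claim. Our first counterexample applies the classical rotational freedom of factor analysis (Anderson and Rubin, 1956) to edges into colliders, which the three operators leave untouched.

**Corollary 2 (Large equivalence classes).** *For $m=4\ell+9$, there are at least $2^{\binom\ell2}/\ell!=2^{\Omega(m^2)}$ pairwise inequivalent admissible structures with the same distribution set. Hence any estimator, at any sample size, recovers the correct equivalence class with probability at most $2^{-\Omega(m^2)}$ in the worst case.*

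These structures join covers to colliders only partially, so one might hope that block structures are identifiable. They are not, and the ambiguity reaches the causal order of the latent variables.

Take a root block $A_0$ of size two and single latent variables $A_1,A_2,A_3$, and attach the following children.

- The block $A_0$ has one measured child $X_0$ and a child block $P_0$ of size three. The block $P_0$ has six measured children.
- For $i=1,2,3$, the variable $A_i$ has a child block $P_i$ of size two. The block $P_i$ has five measured children.

For $c\in\{1,2,3\}$, obtain $\mathcal D_c$ by adding $A_0\to A_i\to A_c$ for both $i\in\{1,2,3\}\setminus\{c\}$. Each $\mathcal D_c$ has 22 measured variables.

**Theorem 5 (An unidentifiable collider).** *The structures $\mathcal D_1,\mathcal D_2,\mathcal D_3$ are admissible block structures. They are pairwise inequivalent but algebraically equivalent. For all $c\ne c'$, a nonempty open set of parameters of $\mathcal D_c$ generates covariance matrices in $\mathcal M(\mathcal D_{c'})$.*

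An open set has positive measure, so some of these matrices are faithful to both structures. The identifiability claim would make one minimizer equivalent to both, which is impossible.

The mechanism is that the variance of $A_i$ can be absorbed by its child block. It resembles the ambiguity caused by unknown measurement error (Zhang et al., 2017).

Nested covers give a smaller counterexample. It is a version of the rank-one cross-covariance equivalences of Wegelin and Richardson (2001).

**Proposition 1 (Nested covers).** *Let $P=\{P_1,P_2\}$ and $Q=\{Q_1,Q_2\}$ be latent, each pair fully joined to six measured children of its own. Obtain $\mathcal N$ by adding $P_1\to Q_1$ and $P_1\to Q_2$. Obtain $\mathcal N'$ by adding $Q_1\to P_1$ and $Q_1\to P_2$ instead. Then $\mathcal N$ and $\mathcal N'$ are admissible and inequivalent, and $\mathcal M(\mathcal N)=\mathcal M(\mathcal N')$.*

The three results of this subsection are proved in Appendices B.6 to B.8.

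## 6 Conclusion and Discussion

Under the hierarchical assumption of Ng et al. (2024), the conjectured dimension can be too large by a factor of order $m$, and the resulting search is inconsistent. Their guarantee of algebraic equivalence also cannot be strengthened to Markov equivalence up to the three operators. Our examples do not affect that guarantee, or their results on 1-factor models.

We have not given a dimension formula for all block structures, and our upper bound on the overcount ratio covers only cover trees. It also remains to find the weakest additional condition that restores identifiability.

# Supplementary Material

## A Further Discussion of the Structural Assumptions

Atomic covers are defined slightly differently in different papers. Dong et al. (2024a) require the pure children and the additional neighbors to consist of whole covers. Definition 2 and the structures $\mathcal D_c$ meet this requirement, so these examples do not exploit the looser wording of Definition 1.

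Huang et al. (2022, Condition 1) impose a requirement that Assumption 1 omits: a cover of size $k$ lying between two other covers must have $2k$ further neighbors. Our counterexamples to the dimension conjecture in Section 3 violate it, and on cover trees they must. The requirement gives $t_v(u,u')=0$ when $u$ and $u'$ are both latent. When $u$ is measured, $t_v(u,u')=0$ holds in any cover tree, because the group not containing $u'$ loses at most one variable. Theorem 1 thus proves the conjecture for cover trees under their condition, and shows that $k$ further neighbors are necessary and sufficient.

## B Proofs

We use two standard facts about semialgebraic sets (Bochnak et al., 1998). First, the image of a nonempty open set under a polynomial map has dimension equal to the generic rank of the Jacobian. Second, if all fibers of a semialgebraic surjection have dimension $f$, then the dimension of its domain exceeds that of its target by $f$.

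### B.1 Basic Properties of Block Structures

**Lemma 1.** *In a block structure, allowing an arbitrary positive definite noise covariance within each latent block does not change $\mathcal M(\mathcal G)$.*

*Proof.* If block $v$ has noise covariance $\Omega_v$, replace its vector $L_v$ by $\Omega_v^{-1/2}L_v$. The noise becomes white. Adjacent blocks are completely joined, so the transformed coefficients are still supported on $\mathcal G$. ∎

**Lemma 2.** *Partition a DAG into blocks without internal edges, with each measured variable a singleton, and with either no edges or all edges in one direction between any two blocks. Suppose that the neighboring blocks of each latent block $v$ split into groups $\mathbf C$ and $\mathbf N$ such that:*

- *each group has total size at least $k_v+1$;*
- *$\mathbf C$ consists of children of $v$ with no other parent block;*
- *deleting $v$ disconnects $\mathbf C$ from $\mathbf N$.*

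*Then the atomic covers are exactly the latent blocks, and $\mathcal O_{\rm skeleton}$ changes nothing.*

*Proof.* A path from $\mathbf C$ to $\mathbf N$ first meets $v$ along an edge directed out of $v$, so conditioning on $v$ blocks it. Each latent block therefore satisfies conditions 1 and 2 of Definition 1.

Every parent set is a union of blocks. Hence no proper subset of a block is a cover, and blocks satisfy condition 3. A union of several blocks fails condition 3. Finally, pure children are already joined to their whole parent block. ∎

In a cover tree, take $\mathbf C$ to be a group not containing the parent block. There are no triangles and no colliders of distinct covers, so Assumption 1 holds.

We check $\mathcal O_{\min}$ with the following observation:

> (∗) A cover is not merged into its parent if their sizes differ, or if each of the two has at least two measured pure children.

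In the second case, both the pure children and the siblings of the lower cover include two measured variables, so neither set is a single cover. It follows that $\mathcal B$, $\mathcal B'$ and $\mathcal F_k$ are admissible.

### B.2 Proof of Theorem 1

**Step 1: Parameterization.** By Lemma 1, $\mathcal M(\mathcal G)$ consists of the leaf marginals of the nondegenerate Gaussian distributions that are Markov on the underlying tree $\mathcal T$ of blocks.

Such a distribution is parameterized by the covariances of the blocks and the cross-covariances $W_{uv}=W_{vu}^\top$ along the edges. These parameters range over an open set. Let $K_v$ be the inverse covariance of latent block $v$. For distinct leaves joined by the path $x,v_1,\dots,v_j,y$, the Markov property gives
$$\Sigma_{xy}=W_{xv_1}K_{v_1}W_{v_1v_2}\cdots K_{v_j}W_{v_jy}.\tag{1}$$

Let $D(\mathcal T)$ be the dimension of the image of the polynomial map (1). The measured variances are separate parameters, so $\dim(\mathcal G)=m+D(\mathcal T)$.

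For the induction, we define $D(\mathcal T)$ by (1) also when the leaves have arbitrary sizes. We keep the two-group condition at every internal node.

**Step 2: Cutting an edge.** Let $uv$ be an edge between internal nodes. Let $\mathcal T_u$ consist of the $u$-side of this edge with $v$ attached as a leaf, and define $\mathcal T_v$ symmetrically. We claim that
$$D(\mathcal T)=D(\mathcal T_u)+D(\mathcal T_v)-k_uk_v.\tag{2}$$

Stack the products $W_{xv_1}K_{v_1}\cdots K_u$, over the leaves $x$ on the $u$-side, into a matrix $F_u$. For a side consisting of a single leaf, use the identity matrix.

The matrix $F_u$ generically has full column rank. Indeed, it stacks the matrices $F_wW_{wu}K_u$ over the neighbors $w\ne v$ of $u$. Each $F_w$ is injective by induction. The stack of the $W_{wu}$ has at least $k_u+1$ rows, because one group at $u$ avoids $v$.

Write $W=W_{uv}$, and let $\Sigma_u,\Sigma_v$ collect the entries (1) within the two sides. The maps for $\mathcal T$, $\mathcal T_u$ and $\mathcal T_v$ return, respectively,
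$$(\Sigma_u,\ \Sigma_v,\ F_uWF_v^\top),\qquad(\Sigma_u,\ F_uW),\qquad(\Sigma_v,\ F_vW^\top).$$
The objects $(\Sigma_u,F_u)$, $(\Sigma_v,F_v)$ and $W$ depend on disjoint sets of parameters. Restrict to the open set where $F_u,F_v$ are injective and $W$ has rank $r=\min(k_u,k_v)$.

Let $a$ be the dimension of the set of pairs $(\Sigma_u,\operatorname{col}(F_uW))$, and let $b$ be that of the pairs $(\Sigma_v,\operatorname{col}(F_vW^\top))$. As $W$ varies with its column space fixed, $F_uW$ runs over all matrices with the corresponding column space. Hence
$$D(\mathcal T_u)=a+rk_v,\qquad D(\mathcal T_v)=b+rk_u .$$

The column and row spaces of $W$ can be prescribed independently. Once they are fixed, $F_uWF_v^\top$ runs over all rank-$r$ matrices with the corresponding column and row spaces. Hence $D(\mathcal T)=a+b+r^2$. Since $r(k_u+k_v-r)=k_uk_v$, equation (2) follows.

**Step 3: Reducing a star to subspaces.** Consider a star with center of size $k$ and leaves of sizes $k_i$, divided into groups $I$ and $J$. Put $w=\sum_i k_i$ and $N=w-k$. Each group has total size at most $N-1$.

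The map (1) returns the off-diagonal blocks of $\Lambda K\Lambda^\top$, where $\Lambda$ is $w\times k$. The symmetric matrices of rank $k$ form a manifold of dimension $wk-\binom k2$. Its tangent space at $\Lambda K\Lambda^\top$ consists of the symmetric $\Delta$ with $\pi\Delta\pi^\top=0$, where $\pi$ is an $N\times w$ matrix with kernel $\operatorname{col}\Lambda$. Thus
$$D(\text{star})=wk-\binom k2-\delta,$$
where $\delta$ is the dimension of the space of block-diagonal tangent vectors for generic $\pi$.

Let $E_i\subseteq\mathbb R^N$ be spanned by the columns of $\pi$ in block $i$. These are generic subspaces of dimensions $k_i$, and within each group their sum is direct. Write $\operatorname{Sym}(E)$ for the symmetric matrices with column space in $E$. A block-diagonal tangent vector is a relation $\sum_i Z_i=0$ with $Z_i\in\operatorname{Sym}(E_i)$. Therefore $\delta=\dim\mathcal Z$, where
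$$\mathcal Z=\bigoplus_{i\in I}\operatorname{Sym}(E_i)\ \cap\ \bigoplus_{j\in J}\operatorname{Sym}(E_j).$$

**Step 4: Computing $\mathcal Z$.** Call a subspace $U$ *split* if
$$U=\bigoplus_{i\in I}(U\cap E_i)=\bigoplus_{j\in J}(U\cap E_j).$$
If $Z\in\mathcal Z$ is written as $\sum Z_i$ over either group, then $\operatorname{col}Z=\bigoplus\operatorname{col}Z_i$. So $\operatorname{col}Z$ is split. Sums of split subspaces are split, so there is a largest one, which we call $U$.

We claim that $U$ lies in a single $E_i$. Put $\rho=\dim U$ and $\rho_i=\dim(U\cap E_i)$, and assume $\rho>0$. The $\rho_i$ sum to $\rho$ over each group.

Count the choices of a $\rho$-dimensional $U$, of $\rho_i$-dimensional subspaces $U_i\subseteq U$, and of $k_i$-dimensional subspaces $E_i\supseteq U_i$. They form a family of dimension
$$\rho(N-\rho)+\sum_i\rho_i(\rho-\rho_i)+\sum_i(k_i-\rho_i)(N-k_i).$$
There are finitely many numerical types $(\rho,(\rho_i))$. A type can occur for generic $(E_i)$ only if this number is at least $\sum_ik_i(N-k_i)$. Using $\sum_i\rho_i=2\rho$, this condition becomes
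$$\sum_{i\in I\cup J}\rho_i(k_i-\rho_i)\ge\rho(N-\rho).\tag{3}$$

Let $\alpha$ and $\beta$ be the maxima of $k_i-\rho_i$ over $I$ and over $J$. Then
$$\alpha+\beta\le N-\rho.\tag{4}$$
Otherwise, for some $i\in I$ and $j\in J$, the images of $E_i$ and $E_j$ in $\mathbb R^N/U$ would meet nontrivially. There would be $e_i\in E_i\setminus U$ and $e_j\in E_j$ with $e_i-e_j\in U$. Then $U+\mathbb Re_i=U+\mathbb Re_j$ would be a larger split subspace.

The left side of (3) is at most $\rho(\alpha+\beta)$, so equality holds in both (3) and (4). In particular, $k_i-\rho_i=\alpha$ for every $i\in I$ with $\rho_i>0$. If $I$ has two such indices, then
$$2\alpha\le\sum_{i\in I}(k_i-\rho_i)\le N-1-\rho .$$
The same reasoning applies to $J$ and $\beta$. Since $\alpha+\beta=N-\rho$, one of the groups has only one index with $\rho_i>0$. This proves the claim.

Say $U\subseteq E_i$ with $i\in I$. Write $Z\in\mathcal Z$ as $\sum_{j\in J}Z_j$. Then $\operatorname{col}Z_j\subseteq U\cap E_j\subseteq E_i\cap E_j$. Conversely, every $\operatorname{Sym}(E_i\cap E_j)$ with $i\in I$ and $j\in J$ lies in $\mathcal Z$. Their sum is direct, by directness within each group. Hence
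$$\mathcal Z=\bigoplus_{i\in I,\,j\in J}\operatorname{Sym}(E_i\cap E_j).$$

Generically, $\dim(E_i\cap E_j)=(k_i+k_j-N)_+=t(i,j)$. For two indices in the same group, $t(i,j)=0$. Therefore
$$\delta=\sum_{\{i,j\}}\binom{t(i,j)+1}2.$$

**Step 5: Summation.** Apply (2) at every internal edge. Across the resulting stars, the terms $wk$ count each edge of $\mathcal G$ between latent variables twice and each edge into a measured variable once. Equation (2) removes the double count. This gives
$$D(\mathcal T)=|\mathcal G|-\sum_v\binom{k_v}2-\sum_v\delta_v .$$
Distinct latent blocks have distinct pure children, so the classes in the definition of $d(\mathcal G)$ are the latent blocks. Adding $m$ proves the theorem. ∎

### B.3 Proof of Theorem 2

**The family.** At a middle block of $\mathcal C_k$, group each latent neighbor with one measured child. At an end block, let one group consist of $k+1$ measured children. Thus $\mathcal C_k$ is a cover tree, and it is admissible by (∗). Its number of edges is
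$$(k-1)k^2+mk=k^3+7k^2-4k>k^3>m^3/512 .$$
Adding $m$ and subtracting $k\binom k2$ gives the stated value of $d(\mathcal C_k)$.

The only corrections in Theorem 1 come from the two latent neighbors of a middle block, for which $t=k-2$. There are $k-2$ middle blocks, so
$$\dim(\mathcal C_k)=d(\mathcal C_k)-(k-2)\binom{k-1}2=10k^2-2 .$$
The ratio exceeds $k/20>m/160$.

**Upper bounds for block structures.** Suppose there are $b$ latent blocks, and $s$ variables that are not pure children of any block. Each block $v$ has at least $k_v+1$ pure children, and different blocks have disjoint pure children. Hence $n+m-s\ge n+b$, that is, $b+s\le m$.

By induction from the measured variables upward, $k_v$ is at most the number of measured variables reached from $v$ through pure-child steps. So $k_v\le m$ and $n\le m^2$.

There are at most $2m$ blocks, and a block that is a pure child receives at most $m^2$ edges. Each of the other $s\le m$ variables receives at most $n\le m^2$ edges. Thus $|\mathcal G|\le3m^3$.

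**Upper bound on the ratio.** In a cover tree, let $v$ be a largest latent block, of size $\kappa$. The tree has fewer than $2m$ edges, so $d(\mathcal G)\le2m\kappa^2+m$.

Consider the cross-covariance between the measured variables behind the two groups at $v$. By Step 2 of Appendix B.2, it has the form $F\,(W_IK_vW_J^\top)\,F'^\top$. Here $F,F'$ are generically injective and do not depend on the middle factor, which ranges over an open set of rank-$\kappa$ matrices. So $\dim(\mathcal G)\ge\kappa^2$. Together with $\dim(\mathcal G)\ge m$, this gives $d(\mathcal G)\le(2m+1)\dim(\mathcal G)$. ∎

### B.4 Proof of Theorem 3

**(a)** Marginalizing $M$ in $\mathcal B$ expresses $Q$ as a linear function of $P$ plus independent noise with positive definite covariance. By Lemma 1, $\mathcal M(\mathcal B)\subseteq\mathcal M(\mathcal B')$. So the likelihood term of $\mathcal B'$ is no larger than that of $\mathcal B$.

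The penalties satisfy $d(\mathcal B')=45+12-6=51<53=d(\mathcal B)$. On the other hand, Theorem 1 gives $\dim(\mathcal B')=51>50=\dim(\mathcal B)$.

Changing the root of $\mathcal B$ preserves $d$. It also preserves the distribution set, by Step 1 of Appendix B.2.

**(b)** Let $\Sigma^*\in\mathcal M(\mathcal C_k)$, and let $\Omega_X$ be its diagonal matrix of measured noise variances. The loading matrix $B$ has rank at most $k+k+2(k-2)=4k-4$. Therefore $\Sigma^*-\Omega_X$ is positive semidefinite of rank at most $4k-4$, which means that $\Sigma^*\in\mathcal M(\mathcal F_k)$.

The matrix $S$ minimizes $\mathcal L$ over all positive definite matrices. Comparing a minimizer $\hat{\mathcal G}$ with $\mathcal F_k$ thus gives
$$\lambda_T\big(d(\hat{\mathcal G})-d(\mathcal F_k)\big)\le\mathcal L(\Sigma^*)-\mathcal L(S).$$
The right side is bounded in probability, by Wilks' theorem for the unrestricted Gaussian model. Since $d$ is integer-valued and $\lambda_T\to\infty$, with probability tending to one every minimizer has $d(\hat{\mathcal G})\le d(\mathcal F_k)$. By Theorem 1,
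$$d(\mathcal F_k)=\dim(\mathcal F_k)\le m(m+1)/2.$$

In any block structure, block $v$ sends at least $k_v(k_v+1)$ edges to its pure children. Hence $\sum_v\binom{k_v}2\le|\mathcal G|/2$, and so $d(\mathcal G)\ge|\mathcal G|/2+m$. It follows that $|\hat{\mathcal G}|\le m(m-1)$. The edge count in Theorem 2 gives the stated fraction. ∎

### B.5 Proofs of Theorem 4 and Corollary 1

**Admissibility.** The sets $\mathbf L$, $\{R\}$ and $\{A\}$ satisfy conditions 1 and 2 of Definition 1. For $\mathbf L$, use the two halves of $\mathbf Y$. For $R$ and for $A$, use two indicators as pure children, and use the third indicator and the latent neighbor as common neighbors.

There are no other covers, for three reasons.

- The variable $A$ is the only latent variable with a parent, so it shares a cover with no other variable.
- The variable $R$ has no common neighbor with any $L_j$.
- A pure-child set of a subset of $\mathbf L$ lies in $\mathbf Y$, so that subset is all of $\mathbf L$.

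The last point also gives condition 3 for $\mathbf L$.

The graph has no triangle. Only the pair $\mathbf L,\{A\}$ has colliders, and it has at least $|\mathbf U|=\ell+1$ of them. All pure children are fully joined to their covers, and (∗) applies to $R\to A$. Hence $\mathcal G_F$ is admissible.

**The distribution set.** Normalize $\operatorname{Cov}(\mathbf L)=I$. Let $B_0$ hold the unrestricted loadings of the $q=3\ell+3$ variables in $\mathbf Y\cup\mathbf U$ on $\mathbf L$. Let $\Lambda$ hold those of $\mathbf Z=(Z_1,\dots,Z_p)$. Then
$$\Sigma=H+\Sigma^-,\qquad H=\begin{pmatrix}B_0\\ \Lambda\end{pmatrix}\begin{pmatrix}B_0\\ \Lambda\end{pmatrix}^{\!\top},$$
where $H$ is padded with zeros for the six indicators. The matrix $\Sigma^-$ ranges independently over the distribution set $\mathcal M^-$ of the graph with $\mathbf L$ deleted. This set does not depend on $F$.

Two real $p\times\ell$ matrices with the same Gram matrix differ by an orthogonal factor on the right. Hence $H$ ranges over exactly the positive semidefinite matrices of rank at most $\ell$ whose $\mathbf Z$-block lies in $\Gamma(F)$. So $\Gamma(F)=\Gamma(F')$ implies $\mathcal M(\mathcal G_F)=\mathcal M(\mathcal G_{F'})$.

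For $i,j\in\mathbf Y\cup\mathbf U\cup\mathbf Z$, possibly equal, choose disjoint sets $\mathbf Y_1,\mathbf Y_2\subseteq\mathbf Y\setminus\{i,j\}$ of size $\ell$. Whenever the inverse exists, substituting the loadings gives the familiar identity of factor analysis
$$H_{ij}=\Sigma_{i,\mathbf Y_2}\,\Sigma_{\mathbf Y_1,\mathbf Y_2}^{-1}\,\Sigma_{\mathbf Y_1,j}.\tag{5}$$
This formula does not depend on $F$, and for any $\Lambda$ a generic choice of $B_0$ makes it applicable. So $\mathcal M(\mathcal G_F)$ determines $\Gamma(F)$, which proves the converse implication.

**The dimension.** By (5), $\Sigma$ generically determines both $H$ and $\Sigma^-$, so their dimensions add.

Let $e$ be the number of edges out of $R$ and $A$. Deleting $\mathbf L$ leaves the isolated variables $\mathbf Y$ and a cover tree with no correction terms. Theorem 1 gives $\dim\mathcal M^-=e+m$.

Now fix a $\mathbf Z$-block of the generic rank $r=r(F)$, and fix a factor of it whose last $\ell-r$ columns vanish. Split $B_0=(B_1,B_2)$ accordingly. The matrices $H$ with this $\mathbf Z$-block correspond bijectively to the pairs $(B_1,B_2B_2^\top)$. These pairs form a set of dimension
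$$qr+q(\ell-r)-\binom{\ell-r}2 .$$
Therefore
$$\dim(\mathcal G_F)=\dim\Gamma(F)+q\ell-\binom{\ell-r}2+e+m .$$
Substituting $|\mathcal G_F|=q\ell+e+|F|$ completes the proof of Theorem 4. ∎

**Proof of Corollary 1.** Put $p=a+b$, and regard $E$ as a set of pairs joining the first $a$ rows to the last $b$ rows. Give $F$ the following columns:

- $s$ full columns;
- one column supported on $\{i,j\}$ for each pair $\{i,j\}\notin E$;
- one column supported on $\{i\}$ for each row $i$.

The entries of $\Lambda\Lambda^\top$ in $E$ depend only on the full columns. They are the $E$-entries of an arbitrary $a\times b$ matrix of rank at most $s$.

With the full columns fixed, the two-entry columns set the other off-diagonal entries freely, and the private columns increase the diagonal freely. Every fiber over the $E$-entries therefore has nonempty interior in the remaining coordinates. Thus
$$\dim\Gamma(F)=\mu_s(E)+\binom{p+1}2-|E| .$$
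Apply Theorem 4, computing $r(F)$ by bipartite matching. ∎

### B.6 Proof of Corollary 2

Take $p=\ell$, so that $m=4\ell+9$. Let $F$ range over the $2^{\binom\ell2}$ patterns that contain every position on and below the diagonal. By Cholesky factorization, each $\Gamma(F)$ is the whole positive semidefinite cone. By Theorem 4, all the $\mathcal G_F$ have the same distribution set.

Generically, no coefficient needs to vanish in these representations. The Cholesky map is a local diffeomorphism at invertible triangular matrices. So the extra entries of $F$ can be given small nonzero values and compensated by the triangular entries.

The members of $\mathbf L$ are the only latent neighbors of $\mathbf Y$. Hence, if $\mathcal O_{\rm atomic}(\mathcal G_F)$ and $\mathcal O_{\rm atomic}(\mathcal G_{F'})$ have the same skeleton up to relabeling, then $F'$ is a column permutation of $F$. Each equivalence class therefore contains at most $\ell!$ of the patterns.

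Finally, fix one generic common distribution. The events that an estimator returns the different classes are disjoint, so one of them has probability at most $\ell!\,2^{-\binom\ell2}$. ∎

### B.7 Proof of Theorem 5

**Admissibility and inequivalence.** Apply Lemma 2 with the following choices of $\mathbf C$: the block $P_i$ at each $A_i$, four measured children at $P_0$, and three measured children at each other $P_i$.

There is no triangle. The only collider of distinct covers is $A_c$. Its two parents are separated by $A_0$, and $1+2\ge2$. No cover is a pure child of a cover of its own size. So $\mathcal D_c$ is admissible.

For $i\in\{1,2,3\}$, consider the distance from $X_0$ to a measured child of $P_i$ in the skeleton of $\mathcal O_{\rm atomic}(\mathcal D_c)$. It is five if $i=c$ and four otherwise. The three structures are therefore inequivalent.

**Moving the collider.** By symmetry, it suffices to pass from $\mathcal D_3$ to $\mathcal D_2$. Take parameters of $\mathcal D_3$ with nonzero coefficients, and rescale $A_1,A_2$ so that $A_3=-A_1-A_2+\text{noise}$. Put
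$$K=\operatorname{Cov}(A_0)^{-1},\qquad a_0=\operatorname{Cov}(A_0,X_0),\qquad a_i=\operatorname{Cov}(A_0,A_i)\quad(i=1,2,3).$$
For distinct $i,j\in\{1,2,3\}$, the structural equations give
$$a_1+a_2+a_3=0,\qquad \operatorname{Cov}(X_0,A_i)=a_0^\top Ka_i,\qquad \operatorname{Cov}(A_i,A_j)=a_i^\top Ka_j-e_{ij}.\tag{6}$$
Here $e_{12}=0$, while $e_{13}$ and $e_{23}$ are the noise variances of $A_1$ and $A_2$.

Conversely, suppose we are given $K\succ0$, vectors $a_0,\dots,a_3$ with $a_1+a_2+a_3=0$, and numbers $e_{ij}$ of which one is zero and two are positive. Then (6) is realized by $\mathcal D_c$, where $c$ is the index outside the zero pair. Indeed, for $i\ne c$ take $A_i=a_i^\top KA_0+\text{noise}$ with noise variance $e_{ic}$. Let $A_c$ be minus the sum of these two variables plus unit noise, and let $X_0=a_0^\top KA_0+\text{noise}$.

Choose a unit vector $z\perp a_0$ in $\mathbb R^2$, and put $z_i=z^\top a_i$. Restrict to the nonempty open set of parameters on which
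$$z_1z_2>0,\qquad e_{13}/|z_1|<e_{23}/|z_2| .$$
On this set, $z_1z_3<0$ and $z_2z_3<0$. Define
$$\tau=\frac{e_{13}}{|z_1z_3|},\qquad K'=K+\tau zz^\top,\qquad e'_{ij}=e_{ij}+\tau z_iz_j .$$
This substitution leaves (6) unchanged. Moreover, $K'\succ0$, $e'_{13}=0$, $e'_{12}>0$ and $e'_{23}>0$. So $\mathcal D_2$ reproduces every cross-covariance between distinct members of $A_0,A_1,A_2,A_3,X_0$. Since $K'a_0=Ka_0$, it also reproduces the variance of $X_0$.

**Absorbing the variances.** For $i=0,\dots,3$, let $\Delta_i$ be the old covariance of $A_i$ minus the new one. Write $P_i=W_iA_i+\text{noise}$, with noise covariance $\Omega_i$. Keep $W_i$, and replace $\Omega_i$ by $\Omega_i+W_i\Delta_iW_i^\top$.

The matrices $\Delta_i$ are continuous in the parameters and do not depend on the $\Omega_i$. The replacements are therefore positive definite on a nonempty open set, obtained by taking the diagonal matrices $\Omega_i$ large.

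The joint covariance of $(X_0,P_0,\dots,P_3)$ is now unchanged, and hence so is the measured covariance. By Lemma 1, it lies in $\mathcal M(\mathcal D_2)$. All coefficient matrices between adjacent blocks are nonzero, so generic rotations within the blocks make every individual coefficient nonzero.

**Algebraic equivalence.** A polynomial that vanishes on $\mathcal M(\mathcal D_2)$ vanishes on the image of an open set of parameters of $\mathcal D_3$. It therefore vanishes on all of $\mathcal M(\mathcal D_3)$. Symmetry gives the same conclusion for every ordered pair. ∎

### B.8 Proof of Proposition 1

The covers of $\mathcal N$ are $P$, $Q$ and $\{P_1\}$. For $P$ and $Q$, split the six measured children into two triples. For $\{P_1\}$, use $Q$ as the pure-child set and two measured children as neighbors. No other singleton has a pure child, and a set meeting both $P$ and $Q$ violates the common-parent requirement.

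There is no triangle, and disjoint covers have no common child. The collider inequality holds even if it is applied to the nested pair $\{P_1\}\subset P$, which shares six children. The operator $\mathcal O_{\rm skeleton}$ does not join $P_2$ to $Q$, because $Q$ consists of pure children of the smaller cover $\{P_1\}$. By (∗), $\mathcal O_{\min}$ changes nothing. So $\mathcal N$ is admissible, and by symmetry so is $\mathcal N'$.

The measured children determine the sets $P$ and $Q$. Both members of $Q$ have a neighbor in $P$ in $\mathcal N$, but only one does in $\mathcal N'$. This remains true after applying $\mathcal O_{\rm atomic}$, so the structures are inequivalent.

Consider the model in which the loadings of each group of six variables on its latent pair are free, and $(P,Q)$ is any nondegenerate Gaussian vector with $\operatorname{rank}\operatorname{Cov}(P,Q)\le1$. This model contains $\mathcal M(\mathcal N)$.

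Conversely, in this model we can write $Q=wu^\top P+E$, where $u\neq0$ and $E$ is nondegenerate and independent of $P$. Change basis in $P$ so that $\operatorname{Cov}(P)=I$ and $u^\top P$ is a multiple of $P_1$. Then change basis in $Q$ to whiten $E$. The loadings absorb both changes, and the result is a parameterization of $\mathcal N$.

Thus $\mathcal M(\mathcal N)$ equals a model whose description is symmetric in $P$ and $Q$. It therefore equals $\mathcal M(\mathcal N')$. ∎
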